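# On the Memory of Resilient State Estimation: Fewer Than $2n$ Real States and a Finite Mode Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to estimate an $n$-dimensional linear plant when $q$ of its $p$ sensors are attacked and the noise bounds are known. The observer bank of Lee, Shim, and Eun has up to $np$ states. Under the same $2q$-redundant observability, we construct a switching estimator with $2n-\lceil n/(q+1)\rceil$ real states and a mode of $O(q^2\log(np))$ bits. After at most $n$ steps its error obeys an attack-independent bound, although the noise gain can be large. When the measurement rows are revealed online, this number of real states is exactly optimal among deterministic semialgebraic decoders. For even $n$, this is so even for one time-invariant plant with packet losses. Without losses, it is optimal within a factor of two for invertible dynamics. If the estimate must also be verified against $n$ steps of arbitrary data, the exact worst-case number of real states in the same class is $n+q\lfloor n/2\rfloor$.

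*Notation:* We write $[p]=\{1,\dots,p\}$, and $h(\Lambda)=\sum_{i\in\Lambda}h_i$ for $h\in\mathbb R^p$. Norms are Euclidean, $\dagger$ denotes the pseudoinverse, and $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$.

Given $z(t)\in\mathbb R^p$ and $\Phi(t)\in\mathbb R^{p\times n}$ for $t=0,1,\dots$, the stacks of their first $t$ terms are $z^{[t]}$ and $\Phi^{[t]}$. Each row of a stack belongs to one sensor. A subscript $\Lambda\subset[p]$ replaces the rows of all sensors outside $\Lambda$ by zero. For stacks $z$ and $\Phi$ of equal height, put
$$\operatorname{res}_\Lambda(z)=\min_\chi\|(z-\Phi\chi)_\Lambda\|,\qquad \rho(\Phi)=\min_{|\Lambda|=p-2q}\sigma_{\min}(\Phi_\Lambda).$$
Throughout, $q\ge1$, $p\ge 2q+1$, and
$$s=\Big\lfloor\frac{qn}{q+1}\Big\rfloor,\qquad N^*=n+s=2n-\Big\lceil\frac n{q+1}\Big\rceil .$$

## I. Introduction

An estimator that does not know which sensors to trust must allow for several explanations of its data. This paper asks how much memory that takes. The plant is
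$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad \bar y(k)=Cx(k)+w(k)+a(k),\tag{1}$$
with state $x\in\mathbb R^n$, known input $u$, and measurement $\bar y\in\mathbb R^p$. Row $i$ of $C$ is $c_i$.

**Assumption 1.** For known constants, $\|d(k)\|\le d_{\max}$ and $|w_i(k)|\le w_{\max}$ for all $k$ and $i$. ◇

**Assumption 2.** The attack $a$ vanishes outside a fixed, unknown set of $q$ sensors. ◇

The pair $(A,C)$ is *$2q$-redundant observable* if no removal of $2q$ sensors destroys observability. This is the exact condition for recovering the initial state from noiseless data [1]–[3].

Running an observer for each candidate set of honest sensors takes at least $n\binom pq$ states [4]. Lee, Shim, and Eun [1] lower this to at most $np$ with one partial observer per sensor. Memory linear in $p$ is also obtained in [5], and the later complexity reduction in [6] keeps one observer per channel. Adaptive switching [7] avoids a bank by trying sensor sets in succession, with an asymptotic guarantee.

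We compare with these works in three respects.

- First, $N^*<2n$ real states and $O(q^2\log(np))$ bits suffice for every $2q$-redundant observable plant. The estimate is accurate as soon as the observation window is long enough to correct $q$ attacks (Theorem 3).
- Second, $N^*$ is the exact order of the underlying decoding problem, in which future measurement rows are unknown (Theorems 1 and 2). For even $n$, packet losses in one fixed plant already force this order (Proposition 1).
- Third, the decoder of [1] also tests whether at most $q$ sensors disagree with its estimate. Performing such a test on $n$ steps of arbitrary data takes exactly $n+q\lfloor n/2\rfloor$ real states in the worst case (Theorem 4).

So a memory proportional to $qn$ can be unavoidable for verification, while estimation alone never needs it. The lower bounds cover all deterministic semialgebraic recursions, including discontinuous ones.

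Our construction discards sensors, some of which may be honest, while charging the loss to the attacker. That principle comes from the majority vote of Boyer and Moore [8], player elimination in secure computation [9], and filtering in robust statistics [10]. The new step is a dichotomy: either a weighted elimination is safe for every remaining explanation, or all those explanations together fit in $N^*$ numbers.

The lower bounds use fooling sets. Rudra and Uurtamo [11] used that method to show that deterministic streaming tests of good codes need linear space. Gupta, Guruswami, and Singhal [12] study low-space decoding of codes designed for the purpose. Here the plant dictates the code, and the decoder must reach half its distance.

Section II solves the static problem, Section III builds the estimator, and Section IV treats verification. Section V gives an example and Section VI concludes.

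## II. One-Pass Error Correction for Stacked Vectors

A vector $x\in\mathbb R^n$ is to be recovered from the stream
$$z(t)=\Phi(t)x+v(t)+e(t),\qquad t=0,\dots,\tau-1.\tag{2}$$
The noise satisfies $\|v^{[\tau]}\|\le\delta$ for a known $\delta\ge0$. The error $e$ vanishes outside an unknown set $\Omega^*$ of $q$ sensors. The matrix $\Phi(t)$ is revealed at time $t$, and a zero row represents a missing measurement.

**Definition 1.** A *decoder of order $N$* has a memory $\mathsf m(t)\in\mathbb R^N\times\mathcal M$, where $\mathcal M$ is a finite set of modes. Starting from a fixed value, it evolves by
$$\mathsf m(t+1)=F_t(\mathsf m(t),z(t)).$$
Each $F_t$ is semialgebraic and may depend in any way on $\Phi(0),\dots,\Phi(t)$. The output $\hat x$ is any function of $\mathsf m(\tau)$ and $\Phi^{[\tau]}$. The decoder is *$\kappa$-accurate* if
$$\|\hat x-x\|\le\kappa\delta/\rho(\Phi^{[\tau]})$$
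for every stream (2) with $\rho(\Phi^{[\tau]})>0$.

Any update made of a bounded number of arithmetic operations and comparisons is semialgebraic. The restriction rules out interleaving the digits of several reals in one register. As with the order of an observer, gain matrices and scratch space within a step are not counted.

### A. Compression and Elimination

Set
$$\gamma=\frac q{2q+1},\qquad \eta=\frac1{4n(2q+1)},\qquad K=\sqrt{2n(2q+1)}.$$
Let $R\subset[p]$ be the set of sensors still in use. A probability distribution $\pi$ on $q$-element sets $\Omega\subset[p]$ is *balanced on $R$* if
$$\Pr_\pi(i\in\Omega)\le\gamma+\eta\quad\text{for all }i\in R.$$
Data with a balanced family of explanations are described, up to noise, by a state and $s$ further numbers.

**Lemma 1.** Let $\pi$ be balanced on $R$, and let $\Phi$ be a stack. There is a matrix $V$ with $s$ columns, depending only on $(\Phi,R,\pi)$, with $V=V_R$ and $\|V\|\le1$, such that
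$$\|r_R-\Phi_R\Phi_R^\dagger r-VV^\top r\|\le K\varepsilon\tag{3}$$
whenever $\operatorname{res}_{R\setminus\Omega}(r)\le\varepsilon$ for all $\Omega$ in the support of $\pi$.

*Proof.* Let $\mathcal Y$ be the space of vectors supported on $R$ and orthogonal to the range of $\Phi_R$. If $\dim\mathcal Y\le s$, take an orthonormal basis of $\mathcal Y$ and pad it with zero columns.

Otherwise, let $I_\Lambda$ be the projector $r\mapsto r_\Lambda$, and define
$$Q=\mathbb E_\pi\big[I_{R\setminus\Omega}-\Phi_{R\setminus\Omega}\Phi_{R\setminus\Omega}^\dagger\big].$$
Then $r^\top Qr=\mathbb E_\pi\operatorname{res}_{R\setminus\Omega}(r)^2$. So $Q$ is positive semidefinite, annihilates the range of $\Phi_R$, and leaves $\mathcal Y$ invariant. Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues on $\mathcal Y$, and let $V$ consist of the first $s$ orthonormal eigenvectors.

Put $m=\operatorname{rank}\Phi_R\le n$. Take the trace of $Q$ over the span of the range of $\Phi_R$ and the first $s+1$ eigenvectors. By balance, the first term of $Q$ contributes at least $(1-\gamma-\eta)(m+s+1)$. The second term subtracts at most $m$, since it is an average of projectors of rank at most $m$. Using $s+1\le n$, we get
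$$n\lambda_{s+1}\ge\sum_{l=1}^{s+1}\lambda_l\ge\frac{(q+1)(s+1)-qn}{2q+1}-2n\eta\ge\frac1{2(2q+1)}.$$
The last step holds because $(q+1)(s+1)-qn$ is a positive integer. Thus $\lambda_{s+1}\ge K^{-2}$.

The vector in (3) is the component of $r$ along the remaining eigenvectors in $\mathcal Y$. Its squared norm is at most $K^2r^\top Qr\le K^2\varepsilon^2$. ∎

To decide which sensors to discard, we keep a *suspicion vector* $h\in[0,1]^p$ and set $R=\{i:h_i<1\}$. A $q$-element set $\Omega$ is *admissible* if $h=0$ or $h(\Omega)>\gamma h([p])$.

**Lemma 2.** If $\Omega$ and $\Omega'$ are admissible, then $|R\setminus(\Omega\cup\Omega')|\ge p-2q$.

*Proof.* The case $h=0$ is clear. Otherwise $h([p])<q/\gamma=2q+1$, and
$$
\begin{aligned}
|R^c\cup\Omega\cup\Omega'|&\le h([p])+\sum_{i\in\Omega}(1-h_i)+\sum_{i\in\Omega'}(1-h_i)\\
&<2q+(1-2\gamma)h([p])<2q+1. \qquad ∎
\end{aligned}
$$

Given a stack $r$ and a threshold $\varepsilon$, let $\mathcal F$ be the family of admissible sets $\Omega$ with $\operatorname{res}_{R\setminus\Omega}(r)\le\varepsilon$. When $\mathcal F\neq\emptyset$, the minimax theorem gives
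$$g:=\min_\pi\max_{i\in R}\Pr_\pi(i\in\Omega)=\max_\mu\min_{\Omega\in\mathcal F}\mu(\Omega),\tag{4}$$
where $\pi$ ranges over distributions on $\mathcal F$ and $\mu$ over distributions on $R$.

If $g\le\gamma+\eta$, Lemma 1 applies. If $g>\gamma+\eta$, we perform an *elimination round*:

1. Take an optimal $\mu$ in (4).
2. Replace $h$ by $h+\theta\mu$, with the largest $\theta$ that keeps all entries at most $1$.
3. Round each entry up to a multiple of $1/M$, where $M=p^2/\eta$ is an integer.

Each round removes at least one sensor from $R$.

**Lemma 3.** Start from $h=0$ and perform a sequence of rounds, possibly with different data and thresholds. Suppose that $\operatorname{res}_{R\setminus\Omega^*}(r)\le\varepsilon$ before each round. Then $\Omega^*$ stays admissible, there are at most $2q$ rounds, and $h$ has at most $4q^2$ nonzero entries.

*Proof.* Let $\psi=h(\Omega^*)-\gamma h([p])$. If $\Omega^*$ is admissible before a round, it belongs to $\mathcal F$. Step 2 then increases $\psi$ by more than $\theta\eta$, and step 3 decreases it by at most $\gamma p/M$.

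The first round has $\theta\ge1$, and there are at most $p$ rounds. By induction, $\psi>\eta-\gamma p^2/M>0$ after every round, so $\Omega^*$ stays admissible. Lemma 2 now gives $|R^c|\le2q$, which limits the number of rounds to $2q$.

By complementary slackness, $\mu_i>0$ implies $\Pr_\pi(i\in\Omega)=g>\gamma$ for an optimal $\pi$. These probabilities sum to at most $q$. Hence $\mu$ has at most $2q$ nonzero entries, and the bound on $h$ follows. ∎

### B. Reconstruction Scheme

When $g\le\gamma+\eta$, the balanced distributions on $\mathcal F$ form a nonempty polytope. By the count just made, at most $2q$ of its marginal constraints can be tight at any point. A vertex is therefore supported on a list $\mathcal L$ of at most $2q+1$ sets.

We store only this list. Let $V(\Phi,h,\mathcal L)$ be the matrix of Lemma 1 for the lexicographically first balanced distribution supported within $\mathcal L$. All other choices are also made by fixed rules.

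> **Algorithm 1.** The real states are $\chi\in\mathbb R^n$ and $\omega\in\mathbb R^s$. The mode is $(h,\mathcal L)$. Initially $h=0$, $\omega=0$, and $\chi$ is arbitrary. At step $t$:
>
> 1. Form $r$ by stacking $V(\Phi^{[t]},h,\mathcal L)\,\omega$ on top of $z(t)-\Phi(t)\chi$. The first block is absent at $t=0$.
> 2. With the matrix $\Phi=\Phi^{[t+1]}$ and a threshold $\varepsilon_t$, perform elimination rounds until $g\le\gamma+\eta$. Recompute $\mathcal F$ after each round. Then choose a new list $\mathcal L\subset\mathcal F$.
> 3. If $t<\tau-1$, set $\chi\leftarrow\chi+\Phi_R^\dagger r$ and $\omega\leftarrow V(\Phi,h,\mathcal L)^\top r$.
> 4. If $t=\tau-1$, choose $\Omega\in\mathcal F$, set $\chi\leftarrow\chi+\Phi_{R\setminus\Omega}^\dagger r$, and output $\hat x=\chi$.
>
> If $\mathcal F$ becomes empty, or more than $2q$ rounds are requested in total, stop updating.

**Theorem 1.** For every $\tau$, there are decoders of order $N^*$ with each of the following properties:

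(i) accuracy $\kappa=2(1+K)^{\tau-1}$, with a mode of $O(q^2\log(np))$ bits;

(ii) accuracy $\kappa=4$, with a mode of $O((q^2+p\tau)\log(np\tau))$ bits.

*Proof.* (i): Run Algorithm 1 with $\varepsilon_t=(1+K)^t\delta$. After line 1, let $\tilde z=\Phi\chi+r$. This is the decoder's reconstruction of the data seen so far. We claim that
$$\|(\tilde z-z^{[t+1]})_R\|\le\varepsilon_t-\delta.\tag{5}$$
The claim holds at $t=0$, and it survives any shrinking of $R$. It implies
$$\operatorname{res}_{R\setminus\Omega^*}(r)\le\|(\tilde z-\Phi x)_{R\setminus\Omega^*}\|\le\varepsilon_t.\tag{6}$$
By Lemma 3, $\Omega^*\in\mathcal F$ throughout line 2, so the algorithm does not stop early.

Line 3 changes the reconstruction on $R$ by the vector in (3), whose norm is at most $K\varepsilon_t$. The next sample enters the reconstruction exactly. This proves (5) at step $t+1$.

In line 4, $\|(\tilde z-\Phi\hat x)_{R\setminus\Omega}\|\le\varepsilon_{\tau-1}$. With (6), this gives
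$$\|\Phi_\Lambda(\hat x-x)\|\le2\varepsilon_{\tau-1},\qquad\Lambda=R\setminus(\Omega\cup\Omega^*).$$
Since $|\Lambda|\ge p-2q$ by Lemma 2, the stated accuracy follows.

The mode consists of at most $4q^2$ indexed multiples of $1/M$ and at most $2q+1$ sets of size $q$. This gives the bit count. For given $\Phi$, finitely many quadratic tests select one of finitely many linear updates, so the update is semialgebraic.

(ii): If $\delta=0$, part (i) is already exact. Otherwise, round the vector in (3) entrywise to a grid of spacing $\delta/(\tau\sqrt{p\tau})$. Keep the result in the mode, and add it to $V\omega$ in the next line 1.

Each step now changes the reconstruction on $R$ by at most $\delta/\tau$. The same proof therefore works with $\varepsilon_t=(1+t/\tau)\delta\le2\delta$. The vector being rounded has at most $p\tau$ entries, each of magnitude at most $2K\delta$, which gives the bit count. ∎

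**Remark 1.** For $n=1$ the decoder has one real state, like the majority vote [8]. Neither mode size depends on the magnitude of $x$ or of the attack. Forming $\mathcal F$ may take $\binom pq$ tests, so we claim no saving in running time. ◇

### C. Minimality of the Order

We use three standard facts [13, Chs. 4 and 6], [14, Sec. 2.8]. A semialgebraic map has a semialgebraic section over its image. Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^D$ of dimension less than $D$ lies in the zero set of a nonzero polynomial.

**Lemma 4.** Let $\mathcal K\subset\mathbb R^D$ be a translate of a nonempty open polyhedral cone, possibly all of $\mathbb R^D$. Suppose that a semialgebraic map $\mathcal K\to\mathbb R^N\times\mathcal M$ has all fibers of diameter at most $L<\infty$. Then $N\ge D$.

*Proof.* The image $\Sigma$ of a section has dimension at most $N$, and every point of $\mathcal K$ is within $L$ of $\Sigma$. If $N<D$, a nonzero polynomial $P$ vanishes on $\Sigma$.

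Choose a direction $\zeta$ in the cone at which the top-degree part of $P$ is nonzero. For large $\theta$, the point $\theta\zeta$ lies in $\mathcal K$, and $P$ has no zero within distance $L$ of it. This is a contradiction. ∎

**Theorem 2.** If $\tau\ge2n$, then every $\kappa$-accurate decoder has order at least $N^*$, whatever the finite value of $\kappa$ and the number of modes.

*Proof.* Only sensors $1,\dots,2q+1$ are used. All unspecified rows and data are zero.

Write $n=(q+1)l+b$ with $1\le b\le q+1$. During the first $l+1$ steps, give $l+1$ rows to each of $2b-1$ *long* sensors, and $l$ rows to each of the other sensors in use. The total number of rows is
$$(2q+1)l+2b-1=2n-l-1=N^*.$$
Choose them as unit vectors, any $n$ of which are independent.

For any sensor $j$, the other $2q$ sensors split into $q$-element sets $\Lambda_1,\Lambda_2$ such that $\Lambda_1\cup\{j\}$ and $\Lambda_2\cup\{j\}$ each own at most $n$ rows. If $j$ is long, put $b-1$ long sensors on each side. If it is not, then $b\le q$, and we put $b$ long sensors on one side and $b-1$ on the other.

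Suppose that two data vectors $y,y'\in\mathbb R^{N^*}$ for these rows lead to the same memory. Let them differ by $\Delta>0$ at a row $\varphi$ of sensor $j$. By independence, some $x$ fits $y$ exactly on $\Lambda_1\cup\{j\}$, and some $x'$ fits $y'$ exactly on $\Lambda_2\cup\{j\}$. Their difference $\xi=x-x'$ satisfies $|\varphi\xi|=\Delta$.

Extend both streams by the same $n$ steps:

- Each sensor in $\Lambda_1$ receives the rows of the identity matrix and reports $x$.
- Each sensor in $\Lambda_2$ receives the same rows and reports $x'$.
- Sensor $j$ receives an orthonormal basis of $\xi^\perp$ and reports the values shared by $x$ and $x'$.

Both extensions are noiseless instances of (2). The first has state $x$ and attacked set $\Lambda_2$. The second has state $x'$ and attacked set $\Lambda_1$. The decoder gives the same output for both.

It remains to bound $\rho$ for the full stack $\Phi$. Put $\alpha=\Delta/\|\xi\|\le1$, and write a unit vector as $\zeta=\theta\xi/\|\xi\|+\zeta_\perp$ with $\zeta_\perp\perp\xi$. Then
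$$\|\Phi_{\{j\}}\zeta\|^2\ge\|\zeta_\perp\|^2+|\varphi\zeta|^2,\qquad \alpha|\theta|\le|\varphi\zeta|+\|\zeta_\perp\|.$$
Hence $1=\theta^2+\|\zeta_\perp\|^2\le3\alpha^{-2}\|\Phi_{\{j\}}\zeta\|^2$.

Each other sensor in use has $\sigma_{\min}\ge1$, and any set of $p-2q$ sensors contains a sensor in use. Thus $\rho(\Phi)\ge\alpha/\sqrt3$. Accuracy on both streams yields $\|\xi\|\le2\sqrt3\kappa\delta/\alpha$, that is,
$$\Delta\le2\sqrt3\,\kappa\delta.\tag{7}$$
The fibers of $y\mapsto\mathsf m(l+1)$ therefore have uniformly bounded diameter, and Lemma 4 applies. ∎

**Remark 2.** The derivation of (7) uses no regularity of the decoder. For $\delta>0$, distinct points of a grid of spacing $4\kappa\delta$ must give distinct memories. So any deterministic $\kappa$-accurate algorithm needs at least $N^*\log_2(Y/(4\kappa\delta))$ bits to process the prefixes in $[0,Y]^{N^*}$. ◇

The rows in this proof can come from a single known plant.

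**Proposition 1.** Let $n$ be even, $\delta>0$, and $\kappa\ge4$. There is a pair $(A,C)$, with $A$ orthogonal, that has the following property. Let row $i$ of $\Phi(t)$ be $c_iA^t$ if that sensor's packet arrives at time $t$, and zero otherwise. Let packets arrive at no more than $4n$ instants, not known in advance, in a stream of arbitrary length whose end is announced. Then the least order of a $\kappa$-accurate decoder for these streams is $N^*$.

*Proof.* For sufficiency, use Theorem 1 with $\tau=4n$, skipping idle instants and padding with zero rows at the end.

For necessity, let $A$ be a direct sum of $n/2$ plane rotations whose angles, together with $2\pi$, are rationally independent. Let every $c_i$ equal $c=(1,0,\dots,1,0)$. By Kronecker's theorem, every tail of the sequence $cA^t$ is dense in the product $\mathbb T$ of the unit circles of the $n/2$ planes.

A hyperplane through the origin meets $\mathbb T$ in a closed, nowhere dense set. We can therefore choose $N^*$ instants at which any $n$ of the rows are independent. Delivering one packet at each reproduces the first phase of Theorem 2, with rows of norm $\sqrt{n/2}$.

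For the second phase, take any $\xi$ and any unit vector $\zeta\perp\xi$. In plane $i$, choose orthonormal coordinates in which $\xi_i=(\|\xi_i\|,0)$, and write $\zeta_i=(\alpha_i,\beta_i)$. Define $\psi\in\mathbb T$ by
$$\psi_i=\big(\alpha_i,\ \pm\sqrt{1-\alpha_i^2}\big),$$
with the sign of $\beta_i$. Then $\psi\xi=\zeta^\top\xi=0$ and $\psi\zeta\ge1$.

Repeat this with $\zeta$ orthogonal to $\xi$ and to all rows already chosen. For $\xi\ne0$ we obtain $n-1$ rows in $\mathbb T\cap\xi^\perp$ with Gram determinant at least $1$. Their singular values are at most $n$, so the least one on $\xi^\perp$ is at least $n^{-n}$. The same procedure with $\xi=0$ gives $n$ rows with $\sigma_{\min}\ge n^{-n}$.

Use these two families in place of the orthonormal ones in Theorem 2. The calculation there gives $\rho\ge b_n\Delta/\|\xi\|$, where $b_n>0$ depends only on $n$.

Finally, approximate these $2n-1$ rows by rows $cA^t$ at later instants. Choose the approximation so close that $\rho$ falls by at most half, and that the new rows of sensor $j$ map $\xi$ to a vector of norm at most $\delta$. Let $\Lambda_1\cup\{j\}$ report according to $x$, and $\Lambda_2$ according to $x'$. In the second stream, the discrepancy at sensor $j$ is then permitted noise. Hence $\Delta\le4\kappa\delta/b_n$, and Lemma 4 applies. ∎

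## III. Design of the Reduced-Order Estimator

We return to (1), with no packet losses. Let $(A,C)$ be $2q$-redundant observable and put $\Phi(t)=CA^t$. Let $\tau\le n$ be the least integer with $\rho:=\rho(\Phi^{[\tau]})>0$.

The estimator runs Algorithm 1 on consecutive windows of length $\tau$. The same $n$ registers that serve the decoder must also account for the input and supply an estimate inside each window.

**Theorem 3.** Under Assumptions 1 and 2 and $2q$-redundant observability, there is a semialgebraic estimator with $N^*$ real states and a mode of $O(q^2\log(np))$ bits such that
$$\|\hat x(k)-x(k)\|\le c\,(d_{\max}+w_{\max})\qquad\text{for all }k\ge\tau.$$
The bound holds for all initial states, inputs, and attacks. The constant $c$ depends only on $(A,C,q)$, and $\hat x(k)$ uses data up to time $k-1$.

*Proof.* Consider a window that starts at a multiple $k_0$ of $\tau$. Let $x_u(t)$ be the state response to the inputs applied since $k_0$, starting from zero. Then $z(t)=\bar y(k_0+t)-Cx_u(t)$ satisfies (2) with $x=x(k_0)$ and
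$$\delta=\sqrt\tau\,\big(\sqrt p\,w_{\max}+\|C\|D\big),\qquad D=d_{\max}\sum_{j<\tau}\|A^j\|.$$

Start the decoder of Theorem 1(i) at $\chi_0=\hat x(k_0)$, and define $\hat x(k_0+t)=A^t\chi_t+x_u(t)$. For $k=k_0+t$, the algorithm reads $\chi_t$ only through the innovation
$$z(t)-\Phi(t)\chi_t=\bar y(k)-C\hat x(k).$$
If $\Delta_t$ denotes its correction to $\chi_t$, then
$$\hat x(k+1)=A\hat x(k)+Bu(k)+A^{t+1}\Delta_t.\tag{8}$$
Thus only $\hat x$ and $\omega$ need to be stored, and the counter $t$ joins the mode. Whatever $\hat x(k_0)$ is, the error at the end of the window is at most
$$E_0:=\|A^\tau\|\kappa\delta/\rho+D.$$

To bound the error inside later windows, let $\beta$ be the largest value of $\|(\Phi^{[t]}_\Lambda)^\dagger\|$ over $1\le t\le\tau$ and $\Lambda\subset[p]$. With $W_0=0$, define
$$\Gamma_t=\|CA^t\|E_t+\delta,\qquad W_{t+1}=W_t+\sqrt p\,\Gamma_t,\qquad E_{t+1}=E_t+\beta W_{t+1}.$$
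In every window after the first, clip each entry of the innovation at step $t$ to $[-\Gamma_t,\Gamma_t]$.

Suppose that the window starts with error at most $E_0$. If $\|\omega\|\le W_t$ at step $t$, then $\|r\|\le W_{t+1}$ and $\|\Delta_t\|\le\beta W_{t+1}$. By induction, $\|\omega\|\le W_t$ and $\|\chi_t-x(k_0)\|\le E_t$ at every step.

Consequently, the innovation of an honest sensor is never clipped. Clipping only replaces the attack by another attack on the same sensors. Theorem 1 therefore still applies, and the next window also starts with error at most $E_0$.

Inside the window, the error is at most $\|A^t\|E_t+D$. All these bounds are linear in $(d_{\max},w_{\max})$. ∎

**Remark 3.** Suppose that $A$ is invertible. Then the time $\tau$ cannot be reduced, by the usual indistinguishability argument [2]. For $k<\tau$, some $\xi\ne0$ affects at most $2q$ sensors during the first $k$ steps. Splitting those sensors between two attacks confuses the initial state $0$ with any multiple of $\xi$.

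Also, every semialgebraic estimator with this guarantee has order at least $n$. Indeed, without noise or attack, the map from $x(0)$ to the memory at time $\tau$ has fibers of uniformly bounded diameter, and Lemma 4 applies. So Theorem 3 is within a factor of two of the best order for every such plant. Theorem 2 does not close this gap, because here the future rows are known. ◇

**Remark 4.** No bound on $x(0)$ is needed, and without noise the estimate is exact from time $\tau$ on. On the other hand, $c$ can be much larger than the gain in [1, Theorem 5]. ◇

## IV. Memory Required for Certification

Theorem 3 takes Assumption 2 on trust. The decoder of [1] also counts the sensors that disagree with its estimate and compares the count with $q$. We formalize a finite-window version of this test.

Fix $(A,C)$, and let $\Phi(t)=CA^t$ and $\tau=n$. A vector $\chi$ *explains $z$ within $\varepsilon$* if $\|(z-\Phi^{[n]}\chi)_\Lambda\|\le\varepsilon$ for some set $\Lambda$ of $p-q$ sensors.

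**Definition 2.** A decoder designed for $(A,C)$ is *certifying* if, for some $\kappa\ge1$, the following hold for every $z\in\mathbb R^{pn}$:

- It outputs either an alarm or a vector that explains $z$ within $\kappa\delta$.
- It raises no alarm if some vector explains $z$ within $\delta$.

**Theorem 4.** For all $n$, $q\ge1$, $p\ge2q+1$, and $\delta\ge0$, the following hold:

(i) every $2q$-redundant observable pair has a certifying decoder of order $n+q\lfloor n/2\rfloor$;

(ii) some such pair has no certifying decoder of smaller order.

*Proof.* (i): Keep in the mode a family $\mathcal F$ of $q$-element sets, initially all of them. Let $R$ be the union of their complements. We maintain a reconstruction $\tilde z$ satisfying (5), with $\varepsilon_0=\delta$.

At step $t$, append $z(t)$ to $\tilde z$ and write $\Phi=\Phi^{[t+1]}$. Delete every $\Omega$ with $\operatorname{res}_{\Omega^c}(\tilde z)>\varepsilon_t$, and raise the alarm if none remains. By (5), a set whose complement supports an explanation within $\delta$ is never deleted.

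Choose $\Omega_0\in\mathcal F$, and let $\chi_0=\Phi_{\Omega_0^c}^\dagger\tilde z$. For each $j\in\Omega_0\cap R$, choose $\Omega_j\in\mathcal F$ with $j\notin\Omega_j$, and let $\chi_j$ be the corresponding fit.

The plant is observable from $\Lambda_j=(\Omega_0\cup\Omega_j)^c$. The rank of its truncated observability matrix increases at each step until it reaches $n$. Hence $\mathcal N_j=\ker\Phi_{\Lambda_j}$ has dimension at most $n-t-1$.

Since $\|\Phi_{\Lambda_j}(\chi_j-\chi_0)\|\le2\varepsilon_t$, the vector $\chi_j-\chi_0$ is within a constant times $\varepsilon_t$ of $\mathcal N_j$. It follows that $(\tilde z-\Phi\chi_0)_{\{j\}}$ is within a constant times $\varepsilon_t$ of $\Phi_{\{j\}}\mathcal N_j$. This subspace has dimension at most
$$\min\{t+1,\ n-t-1\}\le\lfloor n/2\rfloor.$$

Store $\chi_0$ and the coordinates of the projections onto these at most $q$ subspaces. This changes the reconstruction on $R$ by at most $c'\varepsilon_t$. The constant $c'$ depends only on $(A,C,q)$, because only finitely many matrices occur. Set $\varepsilon_{t+1}=(1+c')\varepsilon_t$, which preserves (5).

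At the end, output $\chi_0$. It explains $z$ within $2\varepsilon_{n-1}$.

(ii): Index the coordinates by $0,\dots,n-1$. Let $A$ be the cyclic shift $(Ax)_i=x_{i+1\bmod n}$, and put $m=\lfloor n/2\rfloor$. A first group of $q+1$ sensors measures $x_0$, and a second group of $q$ sensors measures $x_m$. The remaining rows of $C$ are zero.

Each nonzero sensor reads a permutation of $x$ in $n$ steps, so the pair is $2q$-redundant observable. For $n=1$, Lemma 4 applied to honest data gives the claim. Assume that $n\ge2$.

Take $a_1,\dots,a_{q+1}\in\mathbb R^m$ and $b\in\mathbb R^{n-m}$. During the first $n-m$ steps, let sensor $j$ of the first group report as if the state were $(a_j,b)$. Let the second group report $b$. Restrict the parameters so that the first entry of $a_{j+1}$ exceeds that of $a_j$ by more than $4\kappa\delta$. They then range over a translated open polyhedral cone of dimension $n+qm$.

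Suppose that $(a,b)$ and $(a',b')$ give the same memory. Fix $j$, and complete both streams with the true readings of $x=(a_j,b)$ on all sensors.

The first stream agrees with $x$ on sensor $j$ and on the second group, so there is no alarm. The common output $\hat x$ explains that stream on a set that contains at least one of these $q+1$ sensors. Hence $\|\hat x-x\|\le\kappa\delta$.

The vector $\hat x$ also explains the second stream. So at least $q+1$ nonzero sensors of that stream are each within $2\kappa\delta$ of the readings of $x$. One of them, say $l(j)$, lies in the first group, and
$$\|a'_{l(j)}-a_j\|\le2\kappa\delta.$$
The spacing of the $a'_l$ allows only one such sensor. Another of the $q+1$ therefore lies in the second group, which gives $\|b'-b\|\le2\kappa\delta$.

The spacing of the $a_j$ makes $l(\cdot)$ strictly increasing, so $l(j)=j$ for all $j$. The fibers thus have uniformly bounded diameter, and Lemma 4 gives order at least $n+qm$. ∎

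**Remark 5.** Naming the attacked sensors is almost as costly, even when Assumption 2 is guaranteed. Suppose that a decoder estimates $x$ with bounded error, never names an honest sensor, and names every sensor whose attack exceeds a fixed level.

Use the plant above with group sizes $q$ and $q+1$, and with unrestricted parameters. Both completed streams then satisfy Assumption 2, with states $(a_j,b)$ and $(a_j,b')$. The common estimate bounds $b-b'$. Sensor $j$ is honest in the first stream, so it is named in neither, and this bounds $a_j-a'_j$. By Lemma 4, the order is at least $n+(q-1)\lfloor n/2\rfloor$. ◇

## V. Example: Three Inertia System

The three inertia system of [1] has $n=6$, $p=5$, and $q=1$. Its mode shapes are $(1,1,1)$, $(1,0,-1)$, and $(1,-2,1)$, each carrying two states. The sensors $\theta_1$ and $\theta_3$ see all three shapes. The sensors $\theta_2$, $\theta_1-\theta_2$, and $\theta_2-\theta_3$ see two each. The partial observers therefore have $24$ states in total.

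The table compares the numbers of real states for this plant and for a larger one that is observable from each sensor. Mode bits are not included.

| Plant | Bank of [1] | Estimation (Theorem 3) | Certification of one window (Theorem 4(i)) |
|---|---|---|---|
| Three inertia system | 24 | 9 | 9 |
| $n=100$, $p=21$, $q=10$ | 2100 | 190 | 600 |

## VI. Conclusion

With known noise bounds, every $2q$-redundant observable plant has a resilient estimator with $2n-\lceil n/(q+1)\rceil$ real states and a finite mode. Among deterministic semialgebraic decoders, this order is exact when the measurement rows are revealed online. In the same class, certifying an estimate over $n$ steps has worst-case order exactly $n+q\lfloor n/2\rfloor$.

Two questions remain. For an invertible time-invariant plant without packet losses, we have only located the least order between $n$ and $N^*$. We also do not know whether the small mode of Theorem 1(i) can be combined with the constant accuracy of Theorem 1(ii).
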